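\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{mydef}{Definition}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myfact}{Fact}
\newtheorem{myassumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\REV}{\mathit{REV}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{Nearly Matching the Best Unit Prices in Polynomial Time: A Truthful, Jointly Private Cloud Auction for Large Markets with a Bounded Price Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Combinatorial cloud auctions often sell $m$ types of virtual machines to single-minded users at one vector of unit prices. Finding a near-optimal vector is NP-hard. We show that, in large markets, an efficient auction can nevertheless earn nearly as much as the best vector. Our polynomial menu auction (PMA) is feasible, universally truthful in both bundles and values, and jointly differentially private. Suppose that the benchmark's unit prices lie within a constant factor of each other. Then, for every fixed $\alpha$, PMA runs in polynomial time and earns a $1-\alpha$ fraction of the revenue of the best unit prices with the best rationing, up to an additive loss. This loss is $m^{\tilde O(1/\alpha)}\ell/\epsilon$ times the bound on a bid, up to logarithmic factors, where $\ell$ bounds the bundle size and $\epsilon$ is the privacy budget. Three lower bounds accompany the result. No efficient auction that sells at unit prices has such a guarantee unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If sparse learning parity with noise (LPN) is hard, every efficient truthful auction needs the exponent $\Omega(1/\alpha)$. If LPN is subexponentially hard, then for multi-minded users and price ratio $H$, an efficient truthful auction with polynomial additive loss can guarantee only an $O(1/\log H)$ fraction of the benchmark.
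\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:introduction}

\IEEEPARstart{A}{cloud} provider rents out limited stocks of many types of virtual machines (VMs), and a user typically needs a whole bundle of them. Combinatorial auctions let the prices respond to this demand \cite{wang,zaman}. Such an auction should be truthful and should earn high revenue. Since a bid reveals a user's workload and budget, it should also keep each bid from being inferred from the outcomes of others.

Ni et al.\ \cite{ni} studied these goals for single-minded users and $m$ VM types. Their mechanism DPCA draws a vector of unit prices with the exponential mechanism, and so examines exponentially many vectors. Their faster mechanisms, DPCA-S and DPCA-M, select a few prices at a time and come without a revenue bound. This leaves a basic question: \emph{can a truthful and private auction earn nearly the revenue of the best unit prices in polynomial time?}

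The hardness of item pricing \cite{guruswami,cln} suggests that it cannot. That hardness, however, only concerns auctions that must \emph{find} good unit prices. An auction is free to compete with unit prices while charging prices of another form. The difficulty is then that bundles are private. A nonlinear price learned from data may decrease when a VM is added, and a user can exploit this by padding her request. Moreover, the benchmark may choose which users to serve when supply is short, and the auction must match this choice truthfully.

We overcome these difficulties with the \emph{polynomial menu auction} (PMA). The price of a bundle is random, and its distribution function is built from low-degree polynomials in the requested quantities. Revenue is linear in these polynomials, and sum-of-squares certificates guarantee that a larger bundle never costs less.

Let $\OPT$ be the revenue of the best unit prices in $[v_{min},v_{max}]$ with the best rationing. Let $n$ be the number of users, let $\ell$ bound the size of a bundle, let $\Delta$ bound a bid, and put $w=\min\{\ell,v_{max}/v_{min}\}$. Our contributions are as follows.
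\begin{itemize}
\item For single-minded users, PMA is always feasible, universally truthful and $(\epsilon,\delta)$-jointly differentially private. With $D=O(\sqrt w\,\alpha^{-1}\log(2w/\alpha))$, it runs in time $m^{O(D)}$ times a polynomial in the input length, and
\[
\E[\REV]\ge(1-\alpha)\OPT-m^{O(D)}\,\frac{\ell\Delta}{\epsilon}\log^4\frac{n\ell}{\delta}.
\]
For fixed $\alpha$ and $v_{max}/v_{min}$, the time is polynomial however large the bundles are. For unrestricted prices and at most one VM of each type per user, $m^{O(D)}$ is $2^{\tilde O(\sqrt m/\alpha)}$.
\item Leaving unit prices is necessary. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient auction that sells at unit prices has this guarantee, even for the range $[1,2]$.
\item The large additive term is necessary. If sparse LPN is hard, every efficient truthful auction has additive loss $m^{\Omega(1/\alpha)}\Delta$ for the range $[1,2]$. The best exponent is thus determined up to a factor $O(\log(1/\alpha))$.
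\item Single-mindedness is necessary. If LPN is subexponentially hard, then for multi-minded users and the range $[1,H]$, an efficient truthful auction with polynomial additive loss can guarantee only an $O(1/\log H)$ fraction of $\OPT$.
\end{itemize}
The revenue guarantee is a large-market statement: it is informative when $\OPT$ exceeds the additive term. All our results are theoretical.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} gives the model and tools. Section~\ref{sec:pma} presents and analyzes PMA. Section~\ref{sec:limits} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

McSherry and Talwar \cite{mt} introduced private pricing through the exponential mechanism. Xu et al.\ \cite{xu} applied differential privacy to one VM type, and Ni et al.\ \cite{ni} to many types. The auctions of \cite{ni} aim at approximate truthfulness, and their privacy statement concerns the price vector. We protect allocations and payments as well, using joint differential privacy \cite{kearns} and the billboard argument of Hsu et al.\ \cite{hsu1}. Jointly private algorithms for packing problems \cite{hsu2,hz} are efficient, but they maximize welfare, whose relaxation is convex. The revenue of unit prices is neither concave nor continuous.

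Item pricing for single-minded buyers is APX-hard and has a logarithmic approximation with unlimited supply \cite{guruswami}; see \cite{cs} for limited supply. For bundles of size $\ell$ and unrestricted prices, an $O(\ell)$-approximation is known \cite{bb}, and this is nearly optimal \cite{cln}. The closest work on truthful auctions is by Balcan et al.\ \cite{bbhm}, who build on random sampling \cite{ghw}. With unlimited supply, they turn a pricing algorithm into a truthful auction with almost the same ratio and an additive loss polynomial in $m$. An efficient auction obtained by computing item prices in this way inherits the hardness of item pricing. We use the same random split, but avoid that computation. We know of no earlier efficient truthful auction that approaches this benchmark for an unbounded number of types and private bundles of unbounded size, even without privacy or supply limits.

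Several of our tools come from other areas. Replacing a hard class by low-degree polynomials is standard in agnostic learning \cite{kkms,dkr} and in private query release \cite{tuv}. The square-root degree comes from Chebyshev polynomials, as in \cite{ns}. Sum-of-squares certificates of monotonicity are used in regression \cite{ch}. Daniely et al.\ \cite{dls} showed that extra data can make learning tractable, and our lower bound on the market size is in that spirit. Our multi-minded lower bound uses the inner-product protocol of Aaronson and Wigderson \cite{aw}, which is also the basis of distributed PCPs \cite{arw}. Computational limits of truthfulness were previously shown for welfare, for example in \cite{dv}.

\section{Technical Preliminaries}\label{sec:prelim}

\subsection{Cloud Auction Model}

A provider has $K_i$ instances of each of $m\ge2$ VM types. There are $n\ge2$ users. User $j$ privately holds a bundle $k_j\in\mathbb Z_{\ge0}^m$ with $1\le|k_j|\le\ell$, and a value $V_j\in[0,\Delta]$. Here $|z|=\sum_iz_i$, and vectors are compared coordinatewise. She obtains value $V_j$ from any bundle containing $k_j$, and value $0$ otherwise. Her utility is her value minus her payment. She may report any pair from the same domain. All other parameters are public, and $\REV$ denotes the total payment.

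Fix $0\le v_{min}\le v_{max}\le\infty$. Call $(\rho,W)$ \emph{valid} if $\rho\in[v_{min},v_{max}]^m$, if $\rho\cdot k_j\le V_j$ for all $j\in W$, and if $\sum_{j\in W}k_j\le K$. The benchmark is
\begin{equation}\label{eq:opt}
\OPT=\sup_{(\rho,W)\text{ valid}}\ \sum_{j\in W}\rho\cdot k_j .
\end{equation}
It is at least the revenue of any such price vector under any service order, and hence at least the optimum considered in \cite{ni}. The \emph{width} is $w=\min\{\ell,v_{max}/v_{min}\}$, with $w=\ell$ if $v_{min}=0$.

\subsection{Attack Model}

The auctioneer is trusted. She publishes some information and tells each user that user's own allocation and payment. An attacker who targets user $j$ may choose the bids of all other users. The attacker's \emph{view} consists of their outcomes and the published information.

\subsection{Mechanism Design Concepts}

All auctions in this paper charge nonnegative payments and are individually rational: a truthful user never has negative utility.

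\begin{mydef}[Truthfulness]
An auction is \emph{universally truthful} if truthful reporting is a dominant strategy for every outcome of its coins. It is \emph{$\gamma$-truthful} if, whatever the others report, no misreport raises a user's expected utility by more than $\gamma$. We call a $0$-truthful auction \emph{truthful}.
\end{mydef}

\begin{mydef}[Joint Differential Privacy \cite{kearns}]
An auction is \emph{$(\epsilon,\delta)$-jointly differentially private} if, for every $j$, every two profiles $\mathbf B,\mathbf B'$ that differ only in the bid of $j$, and every set $S$ of views of the attacker targeting $j$,
\[
\Pr[\mathrm{view}(\mathbf B)\in S]\le e^\epsilon\Pr[\mathrm{view}(\mathbf B')\in S]+\delta .
\]
\end{mydef}

We use four standard facts.

\begin{myfact}[\cite{dr}]\label{f:lap}
Answering at most $Q$ adaptively chosen queries of sensitivity $s$, each with independent Laplace noise of scale $sQ/\epsilon$, is $\epsilon$-differentially private.
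\end{myfact}

\begin{myfact}[From Bernstein's inequality]\label{f:bern}
Let $Z$ be a sum of independent variables in $[0,\ell]$, with mean $\mu$. For $0<\eta\le1$ and $\Lambda>0$,
$\Pr[|Z-\mu|>\eta\mu+\Lambda]\le2e^{-\eta\Lambda/(3\ell)}$.
\end{myfact}

\begin{myfact}[Markov--Luk\'acs \cite{szego}]\label{f:ml}
A polynomial of degree at most $D$ that is nonnegative on $[0,A]$ is a sum of terms $g(t)h(t)^2$ with $g\in\{1,t,A-t\}$ and $\deg h\le D$.
\end{myfact}

The usual statement also uses $g=t(A-t)$, which equals $(t^2(A-t)+t(A-t)^2)/A$.

\begin{myfact}[Ellipsoid method \cite{gls}]\label{f:ell}
(a) Given $M$ and $\theta\in(0,1)$, a deterministic polynomial-time procedure proposes at most $T=O(m^2\log(m/\theta))$ points $y_t\in[0,M]^m$ of polynomial bit length, and receives a nonzero rational vector $g_t$ after each. Whatever it receives, the set
$\{y\in[0,M]^m: g_t\cdot y\le g_t\cdot y_t\ \forall t\}$
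has volume less than $(\theta M)^m$.

(b) Suppose that a compact convex set has a polynomial-time separation oracle, contains a given ball of radius $2^{-b}$, and lies in a given ball of radius $2^b$. Then a rational point of the set that maximizes a rational linear objective to within $1/2$ can be found deterministically, in time polynomial in $b$ and the input length.
\end{myfact}

\section{Polynomial Menu Auction (PMA)}\label{sec:pma}

\subsection{Design Rationales}

The first challenge is that revenue is badly behaved as a function of unit prices. We therefore optimize over \emph{price distributions}. Let $F_s(k)$ be the probability that bundle $k$ costs at most a given level $p_s$. Expected revenue and consumption are linear in the functions $F_s$. For unit prices, $F_s$ is a step function of $\rho\cdot k$, and a polynomial of degree $\tilde O(\sqrt w/\alpha)$ approximates this step well enough.

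The second challenge is truthfulness. The learned $F_s$ must be nonincreasing on all bundles, including those that nobody reported. We require a sum-of-squares certificate of this property. Our polynomial approximations of unit prices have such certificates, so they remain available to the optimizer.

The third challenge is rationing. We attach shadow prices $y$ to the stocks and never charge less than $y\cdot k$. This preserves monotonicity and makes every sale profitable net of shadow costs. By duality, a mixture of such rules then matches the best rationing.

Finally, the bids influence the menu only through sums over users. Adding noise to these sums gives privacy.

\subsection{Detailed Design}

Fix $\alpha,\epsilon,\delta\in(0,1)$. Scale money so that $\Delta=1$, and replace each $K_i$ by $\min\{K_i,n\ell\}$, which does not change $\OPT$. Set
\begin{align*}
&\eta=\alpha/15,\quad \beta=\delta/(8n),\quad L=2+\lceil\log_{1+\eta}n\rceil,\\
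&d=\lceil8\sqrt w\,\eta^{-1}\ln(32w/\eta^2)\rceil,\quad D=2d+1,\\
&B=3(6m)^D,\quad N=(m+1)L\tbinom{m+D}{D},\\
&M=2LBn\ell,\quad \theta=1/(2mM^2).
\end{align*}
Let $T$ be as in Fact~\ref{f:ell}(a), and put
\begin{equation}\label{eq:lambda}
\Lambda=\frac{6\ell LBNT}{\epsilon\eta}\ln\frac{3n\ell NT}{\beta}
\le m^{O(D)}\frac{\ell}{\epsilon}\log^4\frac{n\ell}{\delta}.
\end{equation}

A type with $K_i<14\Lambda/\eta$ is \emph{closed}. A user who requests a closed type is refused and contributes zero to every sum below. If all types are closed, nothing is sold. From now on vectors are indexed by the open types; the analysis only uses that there are at most $m$ of them. For an open type, let $\kappa_i=(1-6\eta)K_i/2$, so that $1\le\kappa_i\le M$.

\textbf{(1) Price Rules.} For $1\le s\le L$, define the price level $p_s$ and the size cutoff $c_s$ by
\[
p_s=(1+\eta)^{s-L},\qquad c_s=\min\{\ell,\,2p_s/v_{min}\},
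\]
with $c_s=\ell$ if $v_{min}=0$. Note that $p_2\le1/n$ and $p_L=1$.

Let $\Sigma=\{z\ge0:|z|\le1\}$. Consider a tuple $f=(f_1,\dots,f_L)$ of polynomials in $z$ of degree at most $D$. Its \emph{constraint polynomials} are
\begin{equation}\label{eq:constraints}
\begin{gathered}
-\partial_if_s(z),\qquad f_s(z),\qquad 1-f_L(0),\\
f_{s+1}(c_sz/c_{s+1})-f_s(z)\quad(s<L).
\end{gathered}
\end{equation}
The tuple is \emph{admissible} if all of them are nonnegative on $\Sigma$.

Let $\mathcal Q$ be the cone of sums of terms $gg'h^2$, where $g,g'\in\{1,z_1,\dots,z_m,1-|z|\}$ and $\deg h\le D$. Write $\|\cdot\|$ for the sum of the absolute values of the coefficients of a polynomial. Let $\mathcal F$ be the set of tuples whose constraint polynomials lie in $\mathcal Q$ and which satisfy $\|f_s\|\le B$ for all $s$. Every tuple in $\mathcal F$ is admissible.

For admissible $f$, put $F_0=0$ and
\[
F_s(k)=f_s(k/c_s)\,\one[|k|\le c_s].
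\]
By \eqref{eq:constraints} and $c_s\le c_{s+1}$, we have $0\le F_1\le\dots\le F_L\le1$, and each $F_s$ is nonincreasing in $k$.

A \emph{price rule} is a pair $(f,y)$ with $f$ admissible and $y\ge0$. It draws $U$ uniformly from $(0,1]$ and quotes the price
\begin{equation}\label{eq:price}
\begin{gathered}
P(k)=\max\{G(k),\,y\cdot k\},\quad\text{where}\\
G(k)=\min\{p_s:F_s(k)\ge U\}
\end{gathered}
\end{equation}
and $\min\emptyset=\infty$. For every $U$, the function $P$ is nondecreasing in $k$. A \emph{menu} is a probability distribution over price rules and the option of refusing to sell.

Suppose that user $j$ buys whenever $P(k_j)\le V_j$. Let $x_j$ be her purchase probability and $r_j$ her expected payment under a rule or a menu. For a set $X$ of users, define
\[
R_X=\sum_{j\in X}r_j,\qquad C_X=\sum_{j\in X}x_jk_j .
\]
For a rule $(f,y)$, write $P_s=\max\{p_s,y\cdot k_j\}$ and $I_s=\one[P_s\le V_j]$, with $I_{L+1}=P_{L+1}=0$. Since $\Pr[G(k)\le p_s]=F_s(k)$, summation by parts gives
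\begin{align*}
x_j&=\textstyle\sum_sF_s(k_j)(I_s-I_{s+1}),\\
r_j&=\textstyle\sum_sF_s(k_j)(P_sI_s-P_{s+1}I_{s+1}).
\end{align*}
Thus, for fixed $y$, the quantity $R_X$ and the coordinates of $C_X$ are linear forms in the coefficients of $f$. We call the coefficients of these forms the \emph{moments} of $X$ at $y$. There are at most $N$ moments, and each is a sum over users of a number in $[-\ell,\ell]$.

\textbf{(2) Menu Selection.} Each user is placed in one of two halves by an independent fair coin. Algorithm~\ref{alg:menu} is run on each half $X$, and the resulting menu $\sigma_X$ is published. Lemma~\ref{lem:sdp} below implements line~\ref{line:sdp} deterministically.

\begin{algorithm}[htb]
\caption{Menu Selection}\label{alg:menu}
\begin{algorithmic}[1]
\REQUIRE The bids of the users in $X$.
\ENSURE A menu $\sigma_X$.
\FOR{each point $y_t$ proposed by Fact~\ref{f:ell}(a)}
\STATE Add Laplace noise of scale $2\ell NT/\epsilon$ to each moment of $X$ at $y_t$. Round to the nearest integer in $[-n\ell,n\ell]$. Call the resulting linear forms $\hat R_t,\hat C_t$.
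\STATE Find an admissible $f^t$, with all $\|f^t_s\|\le2B$, at which $\hat R_t-y_t\cdot\hat C_t$ is at least its maximum over $\mathcal F$ minus $1$.\label{line:sdp}
\STATE Set $\hat r_t=\hat R_t(f^t)$ and $\hat c_t=\hat C_t(f^t)$.
\STATE If $\hat c_t=\kappa$, leave the loop. Otherwise answer with $g_t=\kappa-\hat c_t$.
\ENDFOR
\STATE Find $\mu\ge0$ maximizing $\sum_t\mu_t\hat r_t$ subject to $\sum_t\mu_t\hat c_t\le\kappa$ and $\sum_t\mu_t\le1$.\label{line:lp}
\RETURN the menu that uses $(f^t,y_t)$ with probability $\mu_t$, and otherwise refuses.
\end{algorithmic}
\end{algorithm}

\textbf{(3) Winner Computation.} Each half has its own stock $K/2$. The users in the complement $\bar X$ of $X$ are processed in index order. Each receives an independent price drawn from $\sigma_X$. She is given her reported bundle at that price if the price is at most her reported value and the remaining stock of her half covers the bundle. Otherwise she gets nothing and pays nothing.

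\subsection{Analysis}

PMA is feasible and individually rational by construction. We prove privacy (Theorem~\ref{thm:dp}), truthfulness (Theorem~\ref{thm:truth}), the revenue bound (Theorem~\ref{thm:rev}) and the running time (Theorem~\ref{thm:time}).

Let the \emph{ideal auction} be PMA without the stock check in phase (3). We first show that the two auctions almost always agree.

\begin{mylemma}\label{lem:good}
Fix any bid profile and any set $W$ of users who request only open types, with $\sum_{j\in W}k_j\le K$. With probability at least $1-2\beta$, the following hold for both halves $X$.
\begin{enumerate}
\item[(i)] In every round, $\hat R_t$ and each coordinate of $\hat C_t$ are within $\Lambda$ of the true forms, on all $f$ with $\max_s\|f_s\|\le2B$.
\item[(ii)] $R_{\bar X}(\sigma_X)\ge(1-2\eta)R_X(\sigma_X)-2\Lambda$.
\item[(iii)] $\sum_{j\in W\cap X}k_{j,i}\le(1+\eta)K_i/2+\Lambda$ for each open type $i$.
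\item[(iv)] PMA and the ideal auction have the same outcome.
\end{enumerate}
\end{mylemma}

\begin{proof}
With probability at least $1-\beta$, all of the at most $2NT$ noise variables have magnitude at most $(2\ell NT/\epsilon)\ln(2NT/\beta)$. Rounding adds at most $1$ to each error. Multiplying by $\sum_s\|f_s\|\le2LB$ gives (i).

The output of Algorithm~\ref{alg:menu} is a function of the public parameters and the rounded moments. It therefore lies in a fixed set $\mathcal R$ of at most $(2n\ell+1)^{NT}$ menus. Apply Fact~\ref{f:bern} to three families of sums:
\begin{itemize}
\item $R_X(\sigma)$ and $C_{X,i}(\sigma)$ for every $\sigma\in\mathcal R$, over the random split;
\item the sums in (iii), over the random split;
\item the realized demands of each half in the ideal auction, over the price draws, given the split and the menus.
\end{itemize}
In the first two families, the deviations of the two halves from their common mean are opposite, so one bound covers both. There are thus at most $4(m+1)|\mathcal R|$ sums. By \eqref{eq:lambda},
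\[
\Lambda\ge\frac{3\ell}{\eta}\ln\frac{8(m+1)|\mathcal R|}{\beta}.
\]
Hence, with probability at least $1-\beta$, each sum is within $\eta$ times its mean, plus $\Lambda$, of its mean. This gives (iii). For $Z=R(\sigma_X)$ or $Z=C_i(\sigma_X)$, it also gives
\[
(1-2\eta)Z_X-2\Lambda\le Z_{\bar X}\le(1+3\eta)Z_X+3\Lambda,
\]
which includes (ii).

By (i) and line~\ref{line:lp}, $C_{X,i}(\sigma_X)\le\kappa_i+\Lambda$. The realized demand of $\bar X$ for type $i$ in the ideal auction is therefore at most
\begin{align*}
&(1+\eta)\big((1+3\eta)(\kappa_i+\Lambda)+3\Lambda\big)+\Lambda\\
&\qquad\le(1+5\eta)\kappa_i+6\Lambda\le K_i/2,
\end{align*}
where we used $\eta\le1/15$ and $\Lambda\le\eta K_i/14$. So the stock check never rejects a sale, which proves (iv).
\end{proof}

\begin{mytheorem}\label{thm:dp}
PMA is $(\epsilon,\delta)$-jointly differentially private.
\end{mytheorem}

\begin{proof}
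Fix the split. The bid of user $j$ affects only the moments of her own half, each by at most $2\ell$. By Fact~\ref{f:lap}, the pair of menus is $\epsilon$-differentially private. In the ideal auction, the outcomes of the other users depend only on the split, the menus, their own bids and independent coins. So the attacker's view is $\epsilon$-differentially private in the ideal auction.

By Lemma~\ref{lem:good}(iv), on every profile the view in PMA is within total variation distance $2\beta$ of the ideal view. The resulting additive privacy parameter is $2\beta(1+e^\epsilon)\le\delta$.
\end{proof}

\begin{mytheorem}\label{thm:truth}
PMA is universally truthful, with respect to misreports of both the bundle and the value.
\end{mytheorem}

\begin{proof}
Fix all coins and the other reports, and let $j\in\bar X$. Her price function $P$ comes from $\sigma_X$. The stock available to her depends only on $\sigma_X$ and on earlier users in $\bar X$. Neither depends on her report.

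Any report gives her either nothing, or an available bundle $k'$ at price $P(k')$. Unless she receives some $k'\ge k_j$, her utility is at most $0$. If she does, then $k_j$ is also available and $P(k_j)\le P(k')$. In that case truthful reporting gives her $\max\{0,V_j-P(k_j)\}\ge V_j-P(k')$.
\end{proof}

We turn to revenue. The next two lemmas show that $\mathcal F$ contains an approximation of every vector of unit prices.

\begin{mylemma}\label{lem:step}
There is a polynomial $\phi$ of degree at most $D$, nonincreasing on $[0,2w]$, with $\phi(0)=1$, $\phi(2w)=0$,
\[
\phi(1+\eta)\ge1-\eta,\qquad\phi((1+\eta)^2)\le\eta .
\]
\end{mylemma}

\begin{proof}
Let $u_0$ be the midpoint and $h$ the half-length of the interval $[\sqrt{1+\eta},\,1+\eta]$. Then $1\le u_0\le\sqrt2$ and $h\ge\eta/4$. With $\mathcal T_d$ the Chebyshev polynomial of degree $d$, define
\[
b(u)=\mathcal T_d\Big(1+\frac{h^2-(u-u_0)^2}{4w}\Big)^2 .
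\]
Let $\psi(t)=b(\sqrt t)+b(-\sqrt t)$. This is a polynomial in $t$ of degree at most $2d$, and it is nonnegative for $t\ge0$.

If $|u|\le\sqrt{2w}$ and $|u-u_0|\ge h$, the argument of $\mathcal T_d$ lies in $[-1,1]$, so $b(u)\le1$. Hence the integral of $\psi$ over the part of $[0,2w]$ outside $I=[1+\eta,(1+\eta)^2]$ is at most $4w$.

If $|u-u_0|\le h/2$, the argument is at least $1+3h^2/(16w)$. Since $\mathcal T_d(1+x)\ge\frac12(1+\sqrt{2x})^d$ for $x\ge0$, we get
\[
b(u)\ge\frac14\Big(1+\frac{\eta}{8\sqrt w}\Big)^{2d}\ge\frac{8w}{\eta^2}.
\]
The corresponding values $t=u^2$ form a subinterval of $I$ of length $2u_0h\ge\eta/2$. So $\int_I\psi\ge4w/\eta$, and at most an $\eta$ fraction of the integral lies outside $I$. Take $\phi(t)=\int_t^{2w}\psi\big/\int_0^{2w}\psi$.
\end{proof}

\begin{mylemma}\label{lem:approx}
For every $\rho\in[v_{min},v_{max}]^m$ there is $f^\rho\in\mathcal F$ with the following property. For every $y\ge0$, under the rule $(f^\rho,y)$, every user satisfies $r_j-x_j\,y\cdot k_j\ge0$. If $\rho\cdot k_j\le V_j$, then also
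\[
r_j-x_j\,y\cdot k_j\ge(1-4\eta)\,\rho\cdot k_j-y\cdot k_j-1/n .
\]
\end{mylemma}

\begin{proof}
Let $a^s_i=c_s\min\{\rho_i/p_s,2\}$. This is at most $2\ell$. If $v_{min}>0$, it is also at most $2v_{max}/v_{min}$. Hence $a^s\in[0,2w]^m$. Define $f^\rho_s(z)=\phi(a^s\cdot z)$.

\emph{Certificates.} For any $a\in[0,2w]^m$, both $a\cdot z$ and
\[
2w-a\cdot z=2w(1-|z|)+\textstyle\sum_i(2w-a_i)z_i
\]
are nonnegative combinations of $z_1,\dots,z_m,1-|z|$. Let $\psi$ have degree at most $D$ and be nonnegative on $[0,2w]$. By Fact~\ref{f:ml}, $\mathcal Q$ contains $\psi(a\cdot z)$, and also $(b\cdot z)\psi(a\cdot z)$ for every $b\ge0$.

Taking $\psi=\phi$ and $\psi=-\phi'$ certifies $f^\rho_s$ and $-\partial_if^\rho_s$. Also $1-f^\rho_L(0)=0$. For the last constraint, let $a=a^s$ and $a'=(c_s/c_{s+1})a^{s+1}$, so that $0\le a'\le a$. The constraint polynomial is $\phi(a'\cdot z)-\phi(a\cdot z)$, which equals
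\[
\int_0^1\big((a-a')\cdot z\big)\,(-\phi')\big((a'+\tau(a-a'))\cdot z\big)\,d\tau .
\]
The integrand lies in $\mathcal Q$ for each $\tau$ and is polynomial in $\tau$. Gaussian quadrature writes the integral as a positive combination of finitely many of its values. So the integral lies in $\mathcal Q$.

\emph{Norms.} The polynomial $\phi(2wt)$ is bounded by $1$ on $[0,1]$. Its coefficients in the basis $\mathcal T_r(2t-1)$ are therefore at most $2$ in magnitude. The coefficients of $\mathcal T_r(2t-1)$ alternate in sign, so its norm is $\mathcal T_r(3)\le6^r$. Thus $\|\phi(2wt)\|\le3\cdot6^D$. Substituting the linear form $t=a^s\cdot z/(2w)$, whose norm is at most $m$, gives $\|f^\rho_s\|\le B$. Hence $f^\rho\in\mathcal F$.

\emph{Revenue.} Write $k=k_j$, $V=V_j$ and $G=G(k)$. By \eqref{eq:price},
\[
r_j-x_j\,y\cdot k=\E\big[(G-y\cdot k)^+\,\one[G\le V]\big].
\]
This is nonnegative, and it is at least $\E[G\,\one[G\le V]]-y\cdot k$. It remains to bound $\E[G\,\one[G\le V]]$ when $\rho\cdot k\le V$. If $\rho\cdot k<p_2$, the bound $0$ suffices, since $p_2\le1/n$.

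Otherwise let $s\ge2$ be the largest index with $p_s\le\rho\cdot k$. Then $\rho\cdot k\le(1+\eta)p_s$. Since $v_{min}|k|\le\rho\cdot k$, we have $|k|\le c_s$, and so
\[
F_s(k)\ge\phi(1+\eta)\ge1-\eta .
\]
On the other hand, $F_{s-2}(k)$ is either $0$ or $\phi(t)$, where
\[
t=\sum_ik_i\min\Big\{\frac{\rho_i}{p_{s-2}},2\Big\}\ge\min\Big\{\frac{\rho\cdot k}{p_{s-2}},2\Big\}\ge(1+\eta)^2 .
\]
The first inequality holds because the $k_i$ are integers. So $F_{s-2}(k)\le\eta$.

With probability at least $1-2\eta$, therefore, $G\in\{p_{s-1},p_s\}$. Both prices lie in $[(1-2\eta)\rho\cdot k,\,V]$. Hence $\E[G\,\one[G\le V]]\ge(1-4\eta)\rho\cdot k$.
\end{proof}

The next lemma shows that the few rules generated by Algorithm~\ref{alg:menu} suffice. Define
\[
\lambda_t(y)=\hat r_t+y\cdot(\kappa-\hat c_t).
\]

\begin{mylemma}\label{lem:lp}
The value of the linear program in line~\ref{line:lp} is at least $\min_t\lambda_t(y_t)-1$.
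\end{mylemma}

\begin{proof}
The program is feasible, since $\mu=0$ is a solution. All $|\hat r_t|$ and $|\hat c_{t,i}|$ are at most $M$, so its value is at most $M$. By duality, the value equals $u+y^*\cdot\kappa$ for some $u\ge0$ and $y^*\ge0$ with $u+y^*\cdot\hat c_t\ge\hat r_t$ for all $t$. Hence the value is at least $\lambda_t(y^*)$ for every $t$. Since $\kappa_i\ge1$, we also have $y^*\in[0,M]^m$.

If the loop was left because $\hat c_t=\kappa$, then $\lambda_t$ is constant and we are done. Otherwise consider the box $(1-\theta)y^*+\theta[0,M]^m$. It lies in $[0,M]^m$ and has volume $(\theta M)^m$. By Fact~\ref{f:ell}(a), it contains a point $y'$ with $\lambda_t(y')>\lambda_t(y_t)$ for some $t$. Finally, $|\lambda_t(y')-\lambda_t(y^*)|\le2m\theta M^2=1$.
\end{proof}

\begin{mytheorem}\label{thm:rev}
On every profile of single-minded users,
\[
\E[\REV]\ge(1-\alpha)\OPT-m^{O(D)}\,\frac{\ell\Delta}{\epsilon}\log^4\frac{n\ell}{\delta},
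\]
where $D=O(\sqrt w\,\alpha^{-1}\log(2w/\alpha))$.
\end{mytheorem}

\begin{proof}
Fix a valid pair $(\rho,W_0)$. For a set $S$ of users, write $\rho(S)=\sum_{j\in S}\rho\cdot k_j$. Obtain $W$ from $W_0$ by removing the users who request a closed type. Each closed type is requested by fewer than $14\Lambda/\eta$ members of $W_0$, and each of them pays at most $1$. So
\begin{equation}\label{eq:closed}
\rho(W)\ge\rho(W_0)-14m\Lambda/\eta .
\end{equation}

Suppose that conclusions (i)--(iii) of Lemma~\ref{lem:good} hold, and fix a half $X$. Let $\vartheta=1-8\eta$. By (iii) and $\Lambda\le\eta K_i/14$,
\begin{equation}\label{eq:slack}
\vartheta\sum_{j\in W\cap X}k_{j,i}+\Lambda\le(1-7\eta)\frac{K_i}{2}+2\Lambda\le\kappa_i .
\end{equation}

Consider round $t$, and evaluate $r_j$ and $x_j$ under the rule $(f^\rho,y_t)$. By line~\ref{line:sdp} and (i),
\[
\lambda_t(y_t)\ge\sum_{j\in X}(r_j-x_j\,y_t\cdot k_j)+y_t\cdot\kappa-\Lambda|y_t|-\Lambda-1 .
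\]
By Lemma~\ref{lem:approx}, every summand is nonnegative. We may therefore keep only the users in $W\cap X$ and multiply their terms by $\vartheta$. Now apply the second bound of Lemma~\ref{lem:approx}. By \eqref{eq:slack}, the resulting coefficient of each coordinate of $y_t$ is nonnegative. Hence
\[
\lambda_t(y_t)\ge(1-12\eta)\,\rho(W\cap X)-\Lambda-2 .
\]

Lemma~\ref{lem:lp} and (i) give $R_X(\sigma_X)\ge(1-12\eta)\rho(W\cap X)-2\Lambda-3$. Then (ii) gives
\[
R_{\bar X}(\sigma_X)\ge(1-14\eta)\,\rho(W\cap X)-4\Lambda-3 .
\]
Sum over the two halves. With probability at least $1-2\beta$, the split and the menus are such that the ideal auction has conditional expected revenue at least $(1-14\eta)\rho(W)-8\Lambda-6$.

Revenue always lies in $[0,n]$. So the exceptional event, together with the difference between PMA and the ideal auction, costs at most $4\beta n\le1$ in expectation. The theorem follows from \eqref{eq:closed} and \eqref{eq:lambda}, after undoing the scaling of money.
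\end{proof}

It remains to implement line~\ref{line:sdp}. Numerical error needs care here, because truthfulness requires exact monotonicity.

\begin{mylemma}\label{lem:sdp}
Given a rational linear objective in the coefficients of $f$, we can deterministically find an admissible tuple with all $\|f_s\|\le2B$ whose objective value is at least the maximum over $\mathcal F$ minus $1$. The time is polynomial in $N$ and the input length.
\end{mylemma}

\begin{proof}
Let $\mathbf h(z)$ be the vector of monomials of degree at most $D$. An element of $\mathcal Q$ has the form $\sum_{g,g'}gg'\,\mathbf h^{\top}Y_{gg'}\mathbf h$ with positive semidefinite matrices $Y_{gg'}$.

For $f\in\mathcal F$, each constraint polynomial is at most $2DB$ on $\Sigma$. Integrating its certificate over $\Sigma$ gives
\[
\sum_{g,g'}\Big\langle Y_{gg'},\int_\Sigma gg'\,\mathbf h\mathbf h^{\top}\Big\rangle\le2DB .
\]
The integrals are positive definite rational matrices of polynomial bit length, so their eigenvalues are at least $2^{-\mathrm{poly}}$. Hence the traces of all $Y_{gg'}$ are below an explicit bound $2^{\mathrm{poly}}$.

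Let $\mathcal P$ be the set of tuples with all $\|f_s\|\le B$, together with positive semidefinite matrices obeying this trace bound, such that each constraint polynomial is within norm $\tau$ of its certificate. This convex set is bounded, has a polynomial-time separation oracle, and contains every member of $\mathcal F$ with its certificates. It also contains a ball of radius $\tau2^{-\mathrm{poly}}$: take $f=0$ with its obvious certificates, and add a small multiple of the identity to each matrix.

By Fact~\ref{f:ell}(b), we find a point of $\mathcal P$ that is optimal to within $1/2$. Its constraint polynomials are at least $-\tau$ on $\Sigma$. Define
\[
f'_s(z)=\frac{f_s(z)+\tau(2s-|z|)}{1+(2L+1)\tau}.
\]
The term added in the numerator raises $-\partial_if_s$ by $\tau$. On $\Sigma$, it raises $f_s$ by at least $\tau$ and the difference in \eqref{eq:constraints} by at least $2\tau$. The denominator ensures that $f'_L(0)\le1$. So $f'$ is admissible.

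Finally, $\|f'_s-f_s\|=O(L(B+m)\tau)$. A choice of $\tau$ with polynomially many bits therefore gives $\|f'_s\|\le2B$ and changes the objective by at most $1/2$.
\end{proof}

\begin{mytheorem}\label{thm:time}
Counting each Laplace or uniform draw as one step, PMA runs in time $m^{O(D)}$ times a polynomial in the input length. In particular, it runs in polynomial time when $\alpha$ and $v_{max}/v_{min}$ are fixed.
\end{mytheorem}

\begin{proof}
Both $N$ and $T$ are at most $m^{O(D)}\log(n\ell)$. Each round computes at most $N$ sums and calls Lemma~\ref{lem:sdp} once. That call depends only on bounded integers and on $y_t$, so bit lengths do not grow from round to round. Line~\ref{line:lp} is a linear program, and phase (3) evaluates $L$ polynomials per user.
\end{proof}

\section{Limits of Further Improvement}\label{sec:limits}

This section shows that three features of our result cannot be removed. The instances have unlimited supply, and the arguments do not use privacy. A \emph{polynomial loss} means an additive term $m^C\Delta\log^Cn$ for some constant $C$. PMA has polynomial loss when $\alpha$, $w$ and $\epsilon$ are fixed, $\ell\le\mathrm{poly}(m)$ and $\delta\ge1/\mathrm{poly}(n)$.

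\subsection{Selling at Unit Prices}

The following variant of the known hardness of item pricing \cite{guruswami} holds for a bounded price range. It applies to every efficient auction that posts one price vector, including DPCA-S and DPCA-M with a fixed group size.

\begin{mytheorem}\label{thm:np}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time auction that posts and sells at one vector of nonnegative unit prices guarantees expected revenue $(1-1/250)\OPT$ minus a polynomial loss. This holds even if $\ell=2$, $[v_{min},v_{max}]=[1,2]$, and all values per VM lie in $[1,2]$.
\end{mytheorem}

\begin{proof}
Given a graph with edge set $E$ and maximum cut $\mathrm{mc}$, create one VM type for each vertex. For each edge $uv$, create two users who want $\{u,v\}$, with values $3$ and $4$. For each of its endpoints, also create four users who want only that endpoint, with values $1,1,2,2$.

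Given any $\rho\ge0$, cut the graph according to whether $\rho_u\le1$. Fix an edge and put $a=\rho_u+\rho_v$. Its eight single-VM users pay at most $8$ in total, and its other two users pay at most $6$. So the edge yields at most $14$. We claim that an uncut edge yields at most $12$.
\begin{itemize}
\item If both prices are at most $1$, or if $a>3$, the two users who want $\{u,v\}$ pay at most $4$.
\item If both prices exceed $1$ and $a\le3$, the total is at most $2a+2a\le12$.
\end{itemize}
Prices in $\{1,2\}$ attain $12$ on uncut edges and $14$ on cut edges. So $\OPT=12|E|+2\,\mathrm{mc}\le26\,\mathrm{mc}$, and any vector with revenue $\OPT-x$ yields a cut of size at least $\mathrm{mc}-x/2$.

Replicate all users $m^{C+1}$ times, which makes the polynomial loss negligible. The auction then yields a cut of expected size at least $(1-13/250-o(1))\,\mathrm{mc}$. With constant probability this cut exceeds $0.945\,\mathrm{mc}$. Approximating the maximum cut within a constant above $16/17$ is NP-hard \cite{hastad}.
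\end{proof}

\subsection{The Size of the Market}

The next two bounds apply to auctions of any form. They rest on a version of the classical revenue bound for equal-revenue distributions \cite{myerson}.

\begin{mylemma}\label{lem:er}
Suppose that a user's value $V$ is independent of the rest of the input, is supported on $v_1<\dots<v_r$, and satisfies $\Pr[V\ge v_i]=v_1/v_i$. In any $\gamma$-truthful auction, her expected payment is at most $v_1+(r-1)\gamma$.
\end{mylemma}

\begin{proof}
Fix the rest of the input. Let $x_i$ be her probability of being served and $q_i$ her expected payment when she reports $v_i$. Put $x_0=q_0=0$. Individual rationality gives $q_1\le v_1x_1$. For $i\ge2$, the misreport $v_{i-1}$ shows that
\[
q_i-q_{i-1}\le v_i(x_i-x_{i-1})+\gamma .
\]
Multiply the $i$th inequality by $\Pr[V\ge v_i]=v_1/v_i$ and sum. The left side becomes her expected payment, and the right side is at most $v_1x_r+(r-1)\gamma$.
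\end{proof}

\begin{myassumption}[Sparse LPN \cite{feige,alekhnovich}]\label{as:sparse}
There is $c>0$ such that the following holds for every constant $\ell\ge3$. Let $s\in\{0,1\}^m$ be uniform. Draw $\lfloor m^{c\ell}\rfloor$ independent pairs $(S,b)$, where $S$ is a uniform $\ell$-subset of $[m]$ and $b=e+\sum_{i\in S}s_i\bmod2$, with independent noise $\Pr[e=1]=1/4$. No polynomial-time algorithm distinguishes these pairs, with constant advantage, from pairs in which each $b$ is an independent uniform bit.
\end{myassumption}

Known polynomial-time algorithms need about $m^{\ell/2}$ pairs. See \cite{bbtv} for the evidence behind this assumption and its relation to standard LPN.

\begin{mytheorem}\label{thm:size}
Under Assumption~\ref{as:sparse}, for every fixed $0<\alpha\le1/300$, no polynomial-time $\alpha$-truthful auction guarantees
\[
\E[\REV]\ge(1-\alpha)\OPT-m^{c/(400\alpha)}\Delta\log^{O(1)}n .
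\]
This holds even if $\ell=O(1/\alpha)$, $[v_{min},v_{max}]=[1,2]$, and all values per VM lie in $[1,2]$.
\end{mytheorem}

\begin{proof}
Let $\ell=\lfloor1/(100\alpha)\rfloor\ge3$, $\Delta=2\ell$ and $n=\lfloor m^{c\ell}\rfloor$. Turn each pair $(S,b)$ into a user who wants one VM of each type in $S$. Draw her value $V\in\{\ell,\dots,2\ell\}$ so that, for $1\le x\le\ell$,
\begin{equation}\label{eq:tilt}
\Pr[V\ge\ell+x\mid b]=\frac{\ell}{\ell+x}+\frac{(-1)^{x+b}}{8\ell}.
\end{equation}
This defines a distribution, because consecutive values of $\ell/(\ell+x)$ for $0\le x\le\ell$ differ by more than $1/(4\ell)$.

Suppose first that the bits $b$ are uniform. Then each value satisfies the hypothesis of Lemma~\ref{lem:er} with $v_1=\ell$ and $r=\ell+1$. So
\[
\E[\REV]\le n(\ell+\ell\alpha)\le n(\ell+0.01).
\]

Suppose next that the bits are noisy parities, and consider the prices $\rho_i=1+s_i$. The bundle $S$ costs $\ell+x$, where $x=\sum_{i\in S}s_i$. Given $s$ and $S$, the sign $(-1)^{x+b}$ has mean $1/2$. Over the choice of $s$, the variable $x$ is binomial with mean $\ell/2$. By \eqref{eq:tilt}, the expected payment of a user at these prices is
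\[
\ell+\frac{\E[(\ell+x)\one[x\ge1]]}{16\ell}=\ell+\frac{3/2-2^{-\ell}}{16}\ge\ell+\frac1{16}.
\]
The additive loss is $o(n)$, since $c/(400\alpha)\le c\ell/2$. Also $\alpha(\ell+1)\le1/75$. The claimed guarantee therefore gives $\E[\REV]\ge n(\ell+0.04)$ for large $m$.

Run the auction and accept with probability $\REV/(n\Delta)$. This distinguishes the two cases with advantage at least $0.03/\Delta$, which is a constant. This contradicts Assumption~\ref{as:sparse}.
\end{proof}

Theorems~\ref{thm:rev} and~\ref{thm:size} place the best exponent for the range $[1,2]$ between $\Omega(1/\alpha)$ and $O(\alpha^{-1}\log(1/\alpha))$. The obstacle is computational. With unlimited supply and unbounded time, random sampling achieves a loss polynomial in $m$ and $1/\alpha$ \cite{bbhm}.

\subsection{Multi-Minded Users}

A \emph{multi-minded} user submits an explicit list of bundles and one value for obtaining any of them. At unit prices, she buys a cheapest listed bundle if its price is at most her value. In this subsection, $\OPT$ is the best revenue of unit prices in $[1,H]$ under this rule.

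Suppose that the bundles in each list have equal size, and that all values per VM lie in $[1,H]$. Charging a uniformly random power of two in $[1,H]$ for every VM then earns at least $\OPT/(2+2\log_2H)$, without looking at any bid. We show that efficient truthful auctions cannot improve on this by more than a constant factor.

\begin{myassumption}[Subexponential LPN]\label{as:lpn}
There is $c>0$ such that the following holds for every constant noise rate in $(0,1/2)$. No algorithm running in time $2^{\nu^{1/2+c}}$ distinguishes, with constant advantage, samples $(a,\langle a,s\rangle+e)$ from uniform samples. Here the secret $s$ and the vectors $a$ are uniform in $\mathbb F_2^\nu$, and the bits $e$ are independent noise.
\end{myassumption}

The best known algorithms take time $2^{\Theta(\nu/\log\nu)}$ \cite{bkw}.

\begin{mytheorem}\label{thm:multi}
Fix $J=2^t$ with $t\ge1$, and let $H=2^{J+1}$. Under Assumption~\ref{as:lpn}, no polynomial-time truthful auction for multi-minded users guarantees expected revenue $(4/J)\OPT$ minus a polynomial loss. This holds even if all bundles have the same size, all values per VM lie in $[1,H]$, and each list has at most $m^2$ bundles.
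\end{mytheorem}

\begin{proof}
We encrypt each user's value in her list, in such a way that suitable unit prices decrypt it.

\emph{Encoding.} Use noise rate $1/(4t)$. Let $q=\lceil\sqrt\nu\rceil$, and view vectors in $\mathbb F_2^\nu$ as $q\times q$ matrices by padding with zeros. Let $\mathbb F$ be a field of characteristic two whose size $Q$ satisfies $4q\le Q<8q$. Fix distinct $\omega_1,\dots,\omega_q\in\mathbb F$.

For a matrix $a$, let $\tilde a(X)$ be the vector of $q$ polynomials of degree less than $q$ such that $\tilde a(\omega_u)$ is row $u$ of $a$. As in \cite{aw}, the polynomial $\langle\tilde a(X),\tilde s(X)\rangle$ has degree less than $2q$, and its values at the points $\omega_u$ sum to $\langle a,s\rangle$.

\emph{Types.} The VM types are the tuples
\[
(\xi,(x_h)_{h\le t},(z_h)_{h\le t},i),
\]
with $\xi,z_h\in\mathbb F$, $x_h\in\mathbb F^q$ and $0\le i<J$. Thus $m=JQ^{1+qt+t}=2^{O(\sqrt\nu\log\nu)}$.

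\emph{Users.} To create a user, draw a level $i\in\{0,\dots,J-1\}$ with $\Pr[i\ge i']=2^{-i'}$, and give her the value $Q2^i$. Take $t$ fresh samples $(a_h,b_h)$. Let $b'_h$ be $b_h$ plus the $h$th bit of $i$, in $\mathbb F_2$.

A \emph{claim} is a tuple $\Pi$ of $t$ polynomials of degree less than $2q$, such that $\sum_u\Pi_h(\omega_u)\in\mathbb F_2$ for each $h$. Let $i(\Pi)$ be the level whose bits are $b'_h+\sum_u\Pi_h(\omega_u)$. For every claim, the user lists the bundle
\[
\big\{(\xi,(\tilde a_h(\xi))_h,(\Pi_h(\xi))_h,i(\Pi)):\xi\in\mathbb F\big\}.
\]
Each bundle has size $Q$, and there are at most $Q^{2qt}\le m^2$ of them. Create $n=m^{C+1}$ independent users, where $C$ is the exponent in the polynomial loss, and let $\Delta=QH$.

\emph{Uniform samples.} In this case the bits $b'_h$, and hence the list, are independent of the level. The proof of Lemma~\ref{lem:er} applies with the list fixed, and gives $\E[\REV]\le nQ$.

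\emph{LPN samples.} Price the type $(\xi,(x_h),(z_h),i)$ at $2^i$ if $\langle x_h,\tilde s(\xi)\rangle=z_h$ for all $h$, and at $H$ otherwise. With probability at least $3/4$, independently of her level, all $t$ samples of a user are free of noise. In that case the claim $\Pi_h=\langle\tilde a_h,\tilde s\rangle$ has $i(\Pi)=i$, so its bundle costs exactly her value $Q2^i$.

Any other claim agrees with this one at fewer than $2q\le Q/2$ points $\xi$. Its bundle therefore costs more than $QH/2$, which exceeds her value. So she pays $Q2^i$. Since $\E[2^i]=(J+1)/2$, we obtain $\E[\OPT]\ge\frac38nQJ$. The claimed guarantee gives $\E[\REV]\ge(3/2-o(1))nQ$.

Accepting with probability $\REV/(n\Delta)$ distinguishes the two cases with advantage at least $(1/2-o(1))/H$, which is a constant. The total time is $\mathrm{poly}(m)=2^{O(\sqrt\nu\log\nu)}$. This contradicts Assumption~\ref{as:lpn}.
\end{proof}

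\section{Conclusion}\label{sec:conclusion}

For single-minded users, a bounded price range and a polynomially large market, a truthful and jointly private auction can nearly match the best unit prices in polynomial time, although finding near-optimal unit prices is NP-hard. The auction learns a monotone menu from noisy moments of the bids. Under the stated hardness assumptions, the exponent in its additive loss is nearly optimal in $\alpha$, and the guarantee cannot extend to multi-minded users.

Two questions remain open. We do not know whether the factor $\log(1/\alpha)$ in the exponent is needed. We also do not know whether polynomial time suffices for single-minded users when both the price ratio and the bundle size are unbounded. Our running time in that case is exponential in $\sqrt w$.

\begin{thebibliography}{99}

\bibitem{wang} Q.~Wang, K.~Ren, and X.~Meng, ``When cloud meets eBay: Towards effective pricing for cloud computing,'' in \emph{INFOCOM}, 2012.

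\bibitem{zaman} S.~Zaman and D.~Grosu, ``Combinatorial auction-based allocation of virtual machine instances in clouds,'' in \emph{CloudCom}, 2010.

\bibitem{ni} T.~Ni, Z.~Chen, L.~Chen, H.~Zhong, S.~Zhang, and Y.~Xu, ``Differentially private combinatorial cloud auction,'' arXiv:2001.00694, 2020.

\bibitem{guruswami} V.~Guruswami, J.~Hartline, A.~Karlin, D.~Kempe, C.~Kenyon, and F.~McSherry, ``On profit-maximizing envy-free pricing,'' in \emph{SODA}, 2005.

\bibitem{cln} P.~Chalermsook, B.~Laekhanukit, and D.~Nanongkai, ``Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses,'' in \emph{FOCS}, 2013.

\bibitem{mt} F.~McSherry and K.~Talwar, ``Mechanism design via differential privacy,'' in \emph{FOCS}, 2007.

\bibitem{xu} J.~Xu, B.~Palanisamy, Y.~Tang, and S.~M. Kumar, ``PADS: Privacy-preserving auction design for allocating dynamically priced cloud resources,'' in \emph{IEEE CIC}, 2017.

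\bibitem{kearns} M.~Kearns, M.~Pai, A.~Roth, and J.~Ullman, ``Mechanism design in large games: Incentives and privacy,'' in \emph{ITCS}, 2014.

\bibitem{hsu1} J.~Hsu, Z.~Huang, A.~Roth, T.~Roughgarden, and Z.~S. Wu, ``Private matchings and allocations,'' in \emph{STOC}, 2014.

\bibitem{hsu2} J.~Hsu, Z.~Huang, A.~Roth, and Z.~S. Wu, ``Jointly private convex programming,'' in \emph{SODA}, 2016.

\bibitem{hz} Z.~Huang and X.~Zhu, ``Near optimal jointly private packing algorithms via dual multiplicative weight update,'' in \emph{SODA}, 2018.

\bibitem{cs} M.~Cheung and C.~Swamy, ``Approximation algorithms for single-minded envy-free profit-maximization problems with limited supply,'' in \emph{FOCS}, 2008.

\bibitem{bb} M.-F. Balcan and A.~Blum, ``Approximation algorithms and online mechanisms for item pricing,'' \emph{Theory of Computing}, vol.~3, 2007.

\bibitem{bbhm} M.-F. Balcan, A.~Blum, J.~Hartline, and Y.~Mansour, ``Reducing mechanism design to algorithm design via machine learning,'' \emph{J. Comput. Syst. Sci.}, vol.~74, 2008.

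\bibitem{ghw} A.~Goldberg, J.~Hartline, and A.~Wright, ``Competitive auctions and digital goods,'' in \emph{SODA}, 2001.

\bibitem{kkms} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio, ``Agnostically learning halfspaces,'' \emph{SIAM J. Comput.}, vol.~37, 2008.

\bibitem{dkr} I.~Diakonikolas, D.~Kane, and L.~Ren, ``Faster algorithms for agnostically learning disjunctions and their implications,'' arXiv:2504.15244, 2025.

\bibitem{tuv} J.~Thaler, J.~Ullman, and S.~Vadhan, ``Faster algorithms for privately releasing marginals,'' in \emph{ICALP}, 2012.

\bibitem{ns} N.~Nisan and M.~Szegedy, ``On the degree of Boolean functions as real polynomials,'' \emph{Computational Complexity}, vol.~4, 1994.

\bibitem{ch} M.~Curmei and G.~Hall, ``Shape-constrained regression using sum of squares polynomials,'' arXiv:2004.03853, 2020.

\bibitem{dls} A.~Daniely, N.~Linial, and S.~Shalev-Shwartz, ``More data speeds up training time in learning halfspaces over sparse vectors,'' in \emph{NIPS}, 2013.

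\bibitem{aw} S.~Aaronson and A.~Wigderson, ``Algebrization: A new barrier in complexity theory,'' \emph{ACM Trans. Comput. Theory}, vol.~1, 2009.

\bibitem{arw} A.~Abboud, A.~Rubinstein, and R.~Williams, ``Distributed PCP theorems for hardness of approximation in P,'' in \emph{FOCS}, 2017.

\bibitem{dv} S.~Dobzinski and J.~Vondr\'ak, ``The computational complexity of truthfulness in combinatorial auctions,'' in \emph{EC}, 2012.

\bibitem{dr} C.~Dwork and A.~Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, 2014.

\bibitem{szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th~ed. American Mathematical Society, 1975, Theorem 1.21.1.

\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988, Chapters 3--4.

\bibitem{hastad} J.~H{\aa}stad, ``Some optimal inapproximability results,'' \emph{J. ACM}, vol.~48, 2001.

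\bibitem{myerson} R.~Myerson, ``Optimal auction design,'' \emph{Math. Oper. Res.}, vol.~6, 1981.

\bibitem{feige} U.~Feige, ``Relations between average case complexity and approximation complexity,'' in \emph{STOC}, 2002.

\bibitem{alekhnovich} M.~Alekhnovich, ``More on average case vs approximation complexity,'' in \emph{FOCS}, 2003.

\bibitem{bbtv} K.~Bangachev, G.~Bresler, S.~Tiegel, and V.~Vaikuntanathan, ``Near-optimal time-sparsity trade-offs for solving noisy linear equations,'' arXiv:2411.12512, 2024.

\bibitem{bkw} A.~Blum, A.~Kalai, and H.~Wasserman, ``Noise-tolerant learning, the parity problem, and the statistical query model,'' \emph{J. ACM}, vol.~50, 2003.

\end{thebibliography}

\end{document}
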